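# A 9/8 gap for the spectral bound on the maximum cut problem, whatever the diagonal

Claude

*Autonomous unpublished manuscript*

**Keywords:** maximum cut, spectral bounds, semidefinite programming, worst-case ratio

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ nodes with nonnegative edge weights. Write $W$ for its weight matrix, which is symmetric with zero diagonal, and $w(E)$ for its total weight. The maximum cut problem asks for

$$w^*=\frac12 w(E)-\frac14\min_{x\in\{-1,1\}^n}x^\top Wx .$$

Replacing the signs by unit vectors gives the semidefinite bound $U_{SDP}$. Goemans and Williamson [7] proved that $U_{SDP}\le w^*/\alpha$, where $\alpha=0.8785\ldots$ Feige and Schechtman [6] showed that this constant is optimal.

Ben-Ameur and Neto [2] strengthened the semidefinite bound by using the whole spectrum. For $u\in\mathbb R^n$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M=W+\mathrm{Diag}(u)$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $d_j$ be the distance from $\{-1,1\}^n$ to the span of $v_1,\dots,v_j$. Their bound is

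$$w^*\le UA(u):=\frac12w(E)+\frac14\sum_a u_a-\frac n4\lambda_1-\frac14\sum_{j=1}^{n-1}d_j^2(\lambda_{j+1}-\lambda_j). \tag{1}$$

If the last sum is dropped, minimizing over $u$ gives the bound of Delorme and Poljak [4], which equals $U_{SDP}$. Malik et al. [9] obtained the correction given by the first nonzero eigenvalue gap at that minimizer. Extensions of (1) to quadratic optimization and to Max $k$-cut appear in [3] and [1].

The diagonal that is best for the semidefinite bound need not be best for (1). The most that can be obtained from (1) is therefore

$$UA^*=\inf_{u\in\mathbb R^n}UA(u),\qquad w^*\le UA^*\le U_{SDP}.$$

How far can $UA^*$ be from $w^*$? Semidefinite gap examples do not answer this by themselves. The triangle and the 5-cycle have semidefinite ratios $1.125$ and about $1.131$, yet (1) is exact on both [2]. The largest ratio for (1) in the table of [2] is $1.035$. Hardness of approximation does not answer it either, since computing the distances is already NP-hard [2]. Our main result is the following.

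**Proposition 1.1.** *For every $\varepsilon>0$ there is an unweighted simple graph, with at least one edge, such that*

$$w^*\le\Big(\frac23+\varepsilon\Big)|E|\qquad\text{and}\qquad\Big(\frac34-\varepsilon\Big)|E|\le UA^*\le U_{SDP}\le\Big(\frac34+\varepsilon\Big)|E| .$$

Hence the worst-case ratio $UA^*/w^*$ for nonnegative weights lies between $9/8=1.125$ and $1/\alpha=1.138\ldots$ Computing every distance exactly and choosing the best diagonal cannot raise the guarantee $0.8785\ldots$ above $8/9=0.8888\ldots$ On our graphs these two efforts together gain at most $2\varepsilon|E|$ over the semidefinite bound. The lower bound also applies when the sum in (1) is truncated or the distances are underestimated. We know of no earlier lower bound on this ratio that holds for all diagonals. We do not determine its exact value.

The proof writes (1) as an integral over a spectral threshold. We then replace the nodes of a base graph by classes of very different sizes. Whatever the diagonal, each threshold detects only the correlations on one separator of the base graph, together with a bipartite term of known sign. It remains to find a base graph whose semidefinite solution can be imitated by actual cuts on each separator, although not globally.

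Section 2 gives the integral formula, and Section 3 derives a lower bound valid for all diagonals. Section 4 constructs the base graphs and bounds their cuts. Section 5 treats their separators and completes the proof. Section 6 lists remaining questions.

## 2 An integral expression for the spectral bound

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathbf 1_C$ for the indicator vector of $C$.

Fix $u$. Let $P_t$ and $P_t^0$ be the spectral projections of $M$ and $\mathrm{Diag}(u)$ onto the eigenvalues smaller than $t$. Put

$$\Delta_t=P_t-P_t^0,\qquad q(t)=\max_{x\in[-1,1]^n}x^\top\Delta_tx\ \ge0 .$$

Both vanish outside a bounded interval. For large $b$ we have $\int_{-\infty}^bP_t\,dt=bI-M$, and similarly for $P^0_t$. Therefore

$$\int_{\mathbb R}\Delta_t\,dt=-W. \tag{2}$$

**Proposition 2.1.** *With $e_a$ the $a$-th unit vector,*

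$$4\,UA(u)\ge 2w(E)+\int q(t)\,dt-\sum_a\|We_a\| .$$

*Proof.* Consider $\max_{x\in\{-1,1\}^n}x^\top P_tx-\operatorname{tr}P_t$. It equals $n-d_j^2-j$ on $(\lambda_j,\lambda_{j+1})$ and vanishes outside $[\lambda_1,\lambda_n]$. Since $\sum_j(n-j)(\lambda_{j+1}-\lambda_j)=\sum_au_a-n\lambda_1$, its integral is $4UA(u)-2w(E)$. Sign vectors satisfy $x^\top P^0_tx=\operatorname{tr}P^0_t$, and $\int\operatorname{tr}\Delta_t\,dt=0$ by (2). Thus

$$4\,UA(u)=2w(E)+\int\max_{x\in\{-1,1\}^n}x^\top\Delta_tx\,dt .$$

Round the coordinates of a point of $[-1,1]^n$ independently to signs, preserving their means. This shows that the last maximum is at least $q(t)-\sum_a|\Delta_t(a,a)|$. Finally,

$$\int|\Delta_t(a,a)|\,dt\le\sum_jv_j(a)^2|\lambda_j-u_a|\le\|(M-u_aI)e_a\|=\|We_a\|.\qquad\square$$

The next estimate will control what happens on a small set of thresholds.

**Proposition 2.2.** *If $C$ is a stable set of $G$, then $\int\|\Delta_t\mathbf 1_C\|^2dt\le4\int q(t)\,dt$.*

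*Proof.* Put $y=P^0_t\mathbf 1_C$ and $x=\mathbf 1_C-y$. The vectors $\Delta_tx=P_tx$ and $\Delta_ty=-(I-P_t)y$ are orthogonal. Their squared norms are $x^\top\Delta_tx$ and $-y^\top\Delta_ty$. Hence

$$\|\Delta_t\mathbf 1_C\|^2\le2x^\top\Delta_tx-y^\top\Delta_ty=4\big(x+\tfrac y2\big)^\top\Delta_t\big(x+\tfrac y2\big)-2\,\mathbf 1_C^\top\Delta_t\mathbf 1_C .$$

The first term on the right is at most $4q(t)$. The second integrates to zero by (2). $\square$

We also need a standard estimate for sums of weak-$L^1$ functions (compare [11]). For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

**Proposition 2.3.** *Let $H(t)=\sum_{l=1}^kc_l/|t-t_l|$, where $c_l\ge0$ and $c=\sum_lc_l>0$. Put $\Lambda=c(2+4\ln(2k))$. For $0<a<b$,*

$$|\{H>a\}|\le\frac\Lambda a,\qquad\int_{\{H\le b\}}H^2\le2\Lambda b,\qquad\int_{\{a<H\le b\}}H\le\Lambda\Big(1+\ln\frac ba\Big).$$

*Proof.* By scaling, assume $c=1$. Discard the points within $1/(ka)$ of some $t_l$, a set of measure at most $2/a$. The terms with $|t-t_l|>2/a$ sum to at most $a/2$. On the remaining set, the other terms have total integral at most $2\ln(2k)$. Markov's inequality gives the first claim. The other two follow by integrating the distribution function. $\square$

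## 3 A lower bound for all diagonals

Let $G_0$ be an unweighted graph on $\{1,\dots,m\}$, with edge set $E_0\neq\emptyset$ and adjacency matrix $A$. Let $0<p\le1$.

We call $G_0$ *$p$-admissible* if there is a symmetric matrix $X\in[-1,1]^{m\times m}$, with $X_{jk}=-p$ for all $jk\in E_0$, that has the following property. For each $i\in\{1,\dots,m\}$ there are a partition $\{i,\dots,m\}=S_i\cup F_i$ with $i\in S_i$, and jointly distributed random vectors $x^+,x^-\in[-1,1]^{S_i\cup F_i}$, such that:

- **(A1)** every neighbour of a node of $F_i$ is larger than $i$;
- **(A2)** $x_j^+=x_j^-$ and $\mathbb E[x_j^+x_k^+]=X_{jk}$ for all $j,k\in S_i$;
- **(A3)** $\mathbb E[x_j^+x_k^-]\le-p$ and $\mathbb E[x_j^-x_k^+]\le-p$ whenever $j\in F_i$ and $jk\in E_0$.

The set $S_i$ separates the earlier nodes from $F_i$. The distribution may change with $i$, but $X$ may not.

**Proposition 3.1.** *If $G_0$ is $p$-admissible, then for every $\varepsilon>0$ there is an unweighted simple graph $G=(V,E)$ such that*

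$$\frac{w^*(G)}{|E|}\le\frac{w^*(G_0)}{|E_0|}+\varepsilon,\qquad\frac{U_{SDP}(G)}{|E|}\le\frac{U_{SDP}(G_0)}{|E_0|}+\varepsilon,\qquad\frac{UA^*(G)}{|E|}\ge\frac{1+p}2-\varepsilon .$$

*Proof.* Let $\nu$ tend to infinity through powers of two. The implied constants below depend only on $G_0$. In particular, all estimates are uniform in $u$.

**Step 1: the graph.** Put

$$r_j=\nu^{6^j}\quad(1\le j\le m),\qquad r=r_m,\qquad K=r^{17}.$$

Replace node $j$ by a stable set $C_j$ of $Kr_j$ nodes, so that $n\le mKr$. Join $a\in C_j$ and $b\in C_k$ with probability $A_{jk}/(r_jr_k)$, independently for all pairs. The three ratios in the statement are unchanged by scaling the weights, with $w(E)$ in place of $|E|$. We may therefore give every edge weight $1/K$.

With $f_j=\mathbf 1_{C_j}/\sqrt{|C_j|}$, the expected weight matrix is

$$\overline W=\sum_{j,k}\frac{A_{jk}}{\sqrt{r_jr_k}}f_jf_k^\top,\qquad\|\overline W\|=O(1).$$

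A symmetric matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with high probability. This follows from Hoeffding's inequality and a union bound over a $1/4$-net of the sphere. Fix an outcome with

$$\|W-\overline W\|=O(\sqrt n/K)=O(r^{-8}). \tag{3}$$

For unit vectors $y_a$ with class averages $\bar y_j$, it follows that

$$\sum_{a,b}W_{ab}\,y_a\cdot y_b=K\sum_{j,k}A_{jk}\,\bar y_j\cdot\bar y_k+o(K).$$

In particular $w(E)=K|E_0|+o(K)$. The sum on the right is affine in each $\bar y_j$, so its minimum over unit balls is attained at unit vectors. Applying this in dimension one and in dimension $n$ proves the first two inequalities.

Now fix any $u\in\mathbb R^n$. We have $\sum_a\|We_a\|\le n^{3/2}/K=o(K)$. By Proposition 2.1, it suffices to prove

$$\int q(t)\,dt\ge2p\,w(E)-o(K). \tag{4}$$

We may assume that $\int q\le2w(E)=O(K)$.

**Step 2: assigning a separator to each threshold.** Sort each class $C_j$ by the values $u_a$. Its size is a power of two. Let $\mathcal J_j$ be the family of intervals obtained by repeatedly halving it, including $C_j$ itself and the singletons. There are at most $\ell=1+\log_2n$ levels. Define

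$$H(t)=\sum_{j=1}^m\frac1{|C_j|}\Bigg(\sum_{a\in C_j}\frac1{|t-u_a|}+\sum_{J\in\mathcal J_j}\mathbf 1_J^\top|M-tI|^{-1}\mathbf 1_J\Bigg),$$

where $|M-tI|^{-1}=\sum_lv_lv_l^\top/|\lambda_l-t|$. We ignore the finitely many $t$ equal to some $u_a$ or $\lambda_l$.

The function $H$ has at most $2n$ poles, and its coefficients sum to at most $m(1+\ell)$. Proposition 2.3 therefore applies with $\Lambda=O(\ln^2\nu)$. Partition the thresholds into

$$T_0=\{H\le r_1^{1/3}\},\qquad T_i=\{r_i^{1/3}<H\le r_{i+1}^{1/3}\}\quad(0<i<m),\qquad T_m=\{H>r_m^{1/3}\}.$$

For $i=0$, take $S_0=\emptyset$, $F_0=\{1,\dots,m\}$ and $x^\pm=\pm\mathbf 1$. These choices satisfy (A1)–(A3).

Let $t\in T_i$. Split each class into two *parts* $C_j^\pm=\{a\in C_j:\pm(u_a-t)>0\}$. Using the distribution attached to $i$, define a random vector $\xi$ equal to $x_j^\pm$ on $C_j^\pm$ for $j\ge i$, and to zero on the earlier classes. Put $Y_t=\mathbb E[\xi\xi^\top]$, so that $q(t)\ge\langle\Delta_t,Y_t\rangle$.

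Let $\widehat X$ be the matrix equal to $X_{jk}$ on $C_j\times C_k$. By (2), $\int\langle\Delta_t,\widehat X\rangle\,dt=2p\,w(E)$. Thus (4) will follow from

$$\int_{T_i}\langle\Delta_t,Y_t-\widehat X\rangle\,dt\ge-o(K)\qquad(0\le i\le m). \tag{5}$$

We prove this for each block $C_j\times C_k$ separately. Blocks with $j,k\in S_i$ contribute zero by (A2). Up to symmetry, two cases remain.

**Step 3: blocks with $j<i$.** Here $i\ge2$, and the integrand is $-X_{jk}\mathbf 1_{C_j}^\top\Delta_t\mathbf 1_{C_k}$. We have $|C_j|\le Kr_{i-1}$ and $|T_i|\le\Lambda r_i^{-1/3}=\Lambda r_{i-1}^{-2}$. By Cauchy–Schwarz and Proposition 2.2, the integral has absolute value at most

$$\Big(Kr_{i-1}\,|T_i|\cdot4\int q\Big)^{1/2}=O\big(K\sqrt{\Lambda/r_{i-1}}\big)=o(K).$$

**Step 4: blocks with $j\in F_i$ and $k\ge i$.** Here $i<m$, so $H\le r_{i+1}^{1/3}\le r$ on $T_i$. For $z=t+\sqrt{-1}\,\eta$, put $R=(zI-M)^{-1}$ and $R_0=(zI-\mathrm{Diag}(u))^{-1}$. We use the identities

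$$R-R_0=R_0WR_0+R_0WRWR_0,\qquad\lim_{b\to\infty}\frac1{2\pi}\int_{-b}^b\frac{d\eta}{z-\lambda}=\frac12\operatorname{sgn}(t-\lambda).$$

They give $\Delta_t=L_t+Q_t$, where

$$L_t=\frac1{2\pi}\int_{\mathbb R}R_0WR_0\,d\eta,\qquad Q_t=\frac1{2\pi}\int_{\mathbb R}R_0WRWR_0\,d\eta .$$

By partial fractions, $L_t(a,b)=-W_{ab}/|u_a-u_b|$ if $t$ lies between $u_a$ and $u_b$, and $L_t(a,b)=0$ otherwise. At a nonzero entry of $L_t$ in our block, (A3) gives $Y_t(a,b)\le-p=\widehat X_{ab}$. So $L_t$ makes a nonnegative contribution to (5).

The matrix $Y_t-\widehat X$ is constant on each product of two parts, with entries in $[-2,2]$. Let $x$ and $y$ be the indicators of a part of $C_j$ and a part of $C_k$. We claim that

$$|x^\top Q_ty|\le O(K)\Bigg(\frac{H^2}{\sqrt{r_{i+1}}}+\min\Big\{r^{11}H^2,\frac Hr\Big\}\Bigg). \tag{6}$$

Granting this, integrate over $T_i$ by Proposition 2.3, splitting the minimum at $H=r^{-12}$. The result is

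$$O(K\Lambda)\big(r_{i+1}^{-1/6}+r^{-1}\ln r\big)=o(K),$$

which proves (5).

**Step 5: proof of (6).** For real vectors $v,v'$, Cauchy–Schwarz in the eigenbasis of $M$ gives

$$|v^\top Rv'|^2\le\big(v^\top|M-tI|^{-1}v\big)\big(v'^\top|M-tI|^{-1}v'\big).$$

The definition of $H$ then yields, for all $l,l'$,

$$|f_l^\top Rf_{l'}|\le H,\qquad|x^\top Ry|\le\ell nH,\qquad\|R\|\le\operatorname{tr}|M-tI|^{-1}\le nH. \tag{7}$$

The first estimate uses the whole classes and the third uses the singletons. For the second, each part is an initial or final segment of its class. It is therefore a disjoint union of at most $\ell$ of the chosen intervals.

Put $\gamma(\eta)=x^\top R_0WRWR_0y$ and $\rho(\eta)=\|R_0x\|\,\|R_0y\|$. Since $\int|z-u_a|^{-2}d\eta=\pi/|t-u_a|$,

$$\int\rho(\eta)\,d\eta\le\pi K\sqrt{r_jr_k}\,H. \tag{8}$$

As $R_0x$ is supported on $C_j$, we have

$$\overline WR_0x=(f_j^\top R_0x)\sum_l\frac{A_{jl}}{\sqrt{r_jr_l}}f_l,$$

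and there is a similar formula for $y$. By (A1), only indices $l>i$ occur in the formula for $x$. Also, (3) gives $\|WRW-\overline WR\overline W\|=O(r^{-8}\|R\|)$. Together with (7), these facts imply

$$|\gamma(\eta)|\le O(\rho(\eta))\Bigg(\frac H{\sqrt{r_jr_kr_{i+1}}}+r^{-8}\|R\|\Bigg). \tag{9}$$

By (8), the first term integrates to $O(KH^2/\sqrt{r_{i+1}})$. Using $\|R\|\le nH$, the second integrates to $O(Kr^{11}H^2)$. This gives the first alternative in (6).

For the other alternative, use (9) only when $|\eta|\ge r^{-4}$. There $\|R\|\le r^4$, so its second term integrates to $O(KH/r^3)$. When $|\eta|<r^{-4}$, write

$$\gamma=x^\top Ry-x^\top R_0y-x^\top R_0WR_0y .$$

The entries of $W$ are at most $1/K$, and $H\le r$. Hence

$$|\gamma|\le\ell nH+nH+n^2H^2/K=O(Kr^3H).$$

This range contributes $O(KH/r)$. This proves (6) and the proposition. $\square$

## 4 The base graphs and upper bounds on their cuts

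Our base graphs are subgraphs of shift graphs. Their nodes are the arcs of an acyclic digraph, and consecutive arcs are adjacent. Two known facts suggest this choice. The cut density $2/3$ for shift graphs comes from work of Trotter and Winkler [12]. Seymour [10] observed that shift graphs have path decompositions with bipartite bags.

Admissibility requires exact correlations, and for this we need a digraph with no short undirected cycles. We obtain it by the deletion method of Erdős [5].

**Proposition 4.1.** *Let $0<\delta<1$ and let $g\ge2$ be an integer. There are positive integers $d,N$, a graph $D$ on $\{1,\dots,N\}$ with adjacency matrix $B$, and a positive semidefinite matrix $\Pi$ with $\Pi\mathbf 1=\mathbf 1$, such that:*

1. *$D$ has no cycle of length at most $g+1$;*
2. *each node has at most $d$ smaller and at most $d$ larger neighbours;*
3. *$|x^\top(B-2d\,\Pi)y|\le\delta dN$ for all $x,y\in[-1,1]^N$.*

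*Proof.* Take $d$ large, then $L\ge2d$ large in terms of $d$ and $g$, and put $N=dL$. Let $\Pi=L^{-2}\sum_J\mathbf 1_J\mathbf 1_J^\top$, summed over the $N$ cyclic intervals of length $L$. For $0<s'-s<L$, join $s$ and $s'$ independently with probability $2d\,\Pi_{ss'}=2d(L-s'+s)/L^2$. Call the resulting adjacency matrix $B'$.

The matrices $\mathbb EB'$ and $2d\,\Pi$ differ only on the diagonal and in the first and last $L$ rows. The absolute differences sum to at most $2d^2+4dL\le5N$.

For fixed sign vectors, $x^\top(B'-\mathbb EB')y$ is a sum of independent centered variables bounded by $2$, with total variance at most $4dN$. By Bernstein's inequality, its absolute value exceeds $d^{3/4}N$ with probability at most $2e^{-\sqrt dN/10}$. With probability greater than $1/2$, this happens for none of the $4^N$ pairs.

The number of smaller neighbours of a node has mean and variance at most $d$. Its expected excess over $d$ is thus at most $\sqrt d$. The same holds for larger neighbours. The expected number of cycles of length at most $g+1$ is at most $\sum_{k=3}^{g+1}(2d^2)^k\le N$. With probability at least $1/2$, properties 1 and 2 can therefore be enforced by deleting at most $6\sqrt dN$ edges.

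Choose an outcome where both events hold. After the deletions, the error in property 3 is at most $(5+d^{3/4}+12\sqrt d)N\le\delta dN$. $\square$

We call the nodes of $D$ *sites*, and orient each edge of $D$ towards its larger end. Let $G_0$ have these arcs as nodes, with $(s_1,s_2)$ adjacent to $(s_2,s_3)$.

**Proposition 4.2.** *The graph $G_0$ has at least one edge, and*

$$\frac{w^*(G_0)}{|E_0|}\le\frac12+\frac{1/3+2\delta}{2(1-\delta)},\qquad\frac{U_{SDP}(G_0)}{|E_0|}\le\frac12+\frac{1/2+\delta}{2(1-\delta)} .$$

*Proof.* Let $d_s^-,d_s^+\le d$ be the indegree and outdegree of site $s$. Property 3, with $x=y=\mathbf 1$, gives

$$|E_0|=\sum_sd_s^-d_s^+\ge d\sum_s(d_s^-+d_s^+-d)\ge(1-\delta)d^2N .$$

Assign a unit vector $y_e$ to each arc. Let $a_s$ and $b_s$ be $1/d$ times the sums of these vectors over the arcs entering and leaving $s$. Put $h_s=(b_s-a_s)/2$, so that $\|h_s\|\le1$, and put $\mu=\frac1N\sum_s\|h_s\|^2$. Then

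$$-\sum_{ef\in E_0}y_e\cdot y_f=-d^2\sum_sa_s\cdot b_s\le d^2N\mu .$$

It suffices to show that $\mu\le1/2+\delta$ in general, and that $\mu\le1/3+2\delta$ when the $y_e$ are signs. In both cases, summing over the arcs of $D$,

$$\mu=\frac1{2dN}\sum_{e=(s,s')}y_e\cdot(h_s-h_{s'})\le\frac1{2dN}\sum_{(s,s')}\|h_s-h_{s'}\|. \tag{10}$$

By Grothendieck's inequality, a bilinear bound over $[-1,1]$ extends to vectors in the unit ball at the cost of a factor less than $2$ [8]. Property 3 and $\Pi\succeq0$ therefore give $\sum_{s,s'}B_{ss'}\,h_s\cdot h_{s'}\ge-2\delta dN$. Hence

$$\sum_{(s,s')}\|h_s-h_{s'}\|^2\le2dN(\mu+\delta).$$

There are at most $dN$ arcs, so (10) yields $\mu\le\sqrt{(\mu+\delta)/2}\le(\mu+\delta)/2+1/4$. Thus $\mu\le1/2+\delta$.

Now suppose the $y_e$ are signs. Every set $Z$ of sites satisfies $\mathbf 1_Z^\top\Pi\mathbf 1_Z\ge|Z|^2/N$. By property 3, at most $2d|Z|(N-|Z|)/N+\delta dN$ arcs have exactly one end in $Z$. Integrating over $Z=\{s:h_s>\theta\}$ for $-1\le\theta\le1$ gives

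$$\sum_{(s,s')}|h_s-h_{s'}|\le\frac dN\sum_{s=1}^N\sum_{s'=1}^N|h_s-h_{s'}|+2\delta dN .$$

If $h_{(1)}\le\dots\le h_{(N)}$ are the sorted values, the double sum equals $2\sum_k(2k-N-1)h_{(k)}$. By Cauchy–Schwarz, this is at most $2N^2\sqrt{\mu/3}$. So (10) yields $\mu\le\sqrt{\mu/3}+\delta\le\mu/2+1/6+\delta$, as required. $\square$

## 5 On the admissibility of the base graphs

**Proposition 5.1.** *Number the arcs of $D$ in nondecreasing order of their heads. With this numbering, $G_0$ is $p$-admissible for $p=\frac12-\frac1{2g}$.*

*Proof.* For an arc $e=(s,s')$, put $\chi_e=\mathbf 1_{\{s\}}-\mathbf 1_{\{s'\}}$. Define $X_{ef}=p\,\chi_e\cdot\chi_f$. These entries lie in $[-1,1]$ and equal $-p$ on $E_0$.

Fix $i$, and let $\tau$ be the head of arc number $i$. Among the arcs numbered at least $i$, let $S_i$ contain those with tail at most $\tau$, and let $F_i$ contain the others. Then $i\in S_i$, and every $(s,s')\in S_i$ satisfies $s\le\tau\le s'$. Every neighbour of an arc of $F_i$ has head larger than $\tau$. This proves (A1).

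We now place the sites on the circle $\mathbb R/\mathbb Z$. The ends of an arc of $S_i$ will be almost opposite, and the ends of an arc of $F_i$ will be close.

For $s\ne\tau$, let $\kappa(s)$ be the undirected distance in $D-\tau$ from $s$ to the set of smaller neighbours of $\tau$. Put $\psi(s)=\min\{\kappa(s),g\}/(2g)$. This function changes by at most $1/(2g)$ along an edge of $D-\tau$. It is $0$ at the smaller neighbours of $\tau$. It is $1/2$ at the larger ones, since otherwise $D$ would have a cycle of length at most $g+1$. Define, modulo $1$,

$$\varphi(s)=\begin{cases}\psi(s),&s<\tau,\\ 1/2,&s=\tau,\\ \psi(s)+1/2,&s>\tau.\end{cases}$$

The ends of an arc of $S_i$ are at circular distance at least $p$. For arcs incident with $\tau$ the distance is exactly $1/2$. The ends of an arc of $F_i$ are at distance at most $1/(2g)$.

Choose $\omega$ uniformly on the circle, and call $s$ *active* if $\varphi(s)+\omega\in(0,p)$. Each site is active with probability $p$. An arc of $S_i$ never has two active ends. An arc of $F_i$ has no active end with probability at least $1-p-1/(2g)=1/2$.

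Given $\omega$, let $\sigma_s$ be independent uniform signs at the active sites, and zero elsewhere. Then $\mathbb E[\sigma\sigma^\top]=pI$. For $e=(s,s')$, set

$$x_e^\pm=\begin{cases}\sigma_s-\sigma_{s'},&e\in S_i,\\ \sigma_s\pm(1-|\sigma_s|),&e\in F_i.\end{cases}$$

These values lie in $[-1,1]$, and (A2) follows from $\mathbb E[\sigma\sigma^\top]=pI$.

For (A3), take consecutive arcs $e=(s_1,s_2)$ and $f=(s_2,s_3)$, at least one of which is in $F_i$. Necessarily $f\in F_i$. If $e\in S_i$, then

$$\mathbb E[x_e^\pm x_f^\mp]=-\mathbb E[\sigma_{s_2}^2]=-p .$$

If $e\in F_i$, then

$$\mathbb E[x_e^\pm x_f^\mp]=-\Pr(s_1\text{ and }s_2\text{ are inactive})\le-\tfrac12\le-p .\qquad\square$$

*Proof of Proposition 1.1.* As $\delta\to0$, the two bounds in Proposition 4.2 tend to $2/3$ and $3/4$. As $g\to\infty$, the value $(1+p)/2$ from Proposition 5.1 tends to $3/4$. Choose $\delta$ and $g$ so that all three are within $\varepsilon/2$ of their limits. Then apply Proposition 3.1 to $G_0$ with error $\varepsilon/2$. $\square$

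## 6 Perspectives

We have shown that the bound (1), with exact distances and an arbitrary diagonal, can remain a factor arbitrarily close to $9/8$ above the maximum cut. Whether its worst-case ratio is $9/8$, $1/\alpha$ or a value in between is left open.

Proposition 3.1 offers one way to approach this question. The ratio would equal $1/\alpha$ if there were $p$-admissible graphs with $p\approx0.689$, the critical value for hyperplane rounding, and maximum cut density tending to $\arccos(-p)/\pi$. The construction of Section 5 stops at $p=1/2$, because an arc of a separator may have only one active end.

Our graphs are also very large and have widely different degrees. It would be useful to know how large $UA^*/w^*$ can be on regular graphs, or on graphs of a given order.

## References

[1] Anjos, M.F. and Neto, J., "A class of spectral bounds for Max $k$-cut", *Discrete Applied Mathematics*, vol. 279, pp. 12–24, 2020.

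[2] Ben-Ameur, W. and Neto, J., "Spectral bounds for the maximum cut problem", version of November 15, 2006. Journal version: *Networks*, vol. 52, pp. 8–13, 2008.

[3] Ben-Ameur, W. and Neto, J., "Spectral bounds for unconstrained $(-1,1)$-quadratic optimization problems", *European Journal of Operational Research*, vol. 207, pp. 15–24, 2010.

[4] Delorme, C. and Poljak, S., "Laplacian eigenvalues and the maximum cut problem", *Mathematical Programming*, vol. 62, pp. 557–574, 1993.

[5] Erdős, P., "Graph theory and probability", *Canadian Journal of Mathematics*, vol. 11, pp. 34–38, 1959.

[6] Feige, U. and Schechtman, G., "On the optimality of the random hyperplane rounding technique for MAX CUT", *Random Structures & Algorithms*, vol. 20, pp. 403–440, 2002.

[7] Goemans, M. and Williamson, D., "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *Journal of the ACM*, vol. 42, pp. 1115–1145, 1995.

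[8] Krivine, J.-L., "Constantes de Grothendieck et fonctions de type positif sur les sphères", *Advances in Mathematics*, vol. 31, pp. 16–30, 1979.

[9] Malik, U., Jaimoukha, I.M., Halikias, G.D. and Gungah, S.K., "On the gap between the quadratic integer programming problem and its semidefinite relaxation", *Mathematical Programming*, vol. 107, pp. 505–515, 2006.

[10] Seymour, P., "Tree-chromatic number", *Journal of Combinatorial Theory, Series B*, vol. 116, pp. 229–237, 2016.

[11] Stein, E.M. and Weiss, N.J., "On the convergence of Poisson integrals", *Transactions of the American Mathematical Society*, vol. 140, pp. 35–54, 1969.

[12] Trotter, W.T. and Winkler, P., "Ramsey theory and sequences of random variables", *Combinatorics, Probability and Computing*, vol. 7, pp. 221–238, 1998.
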